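# A Data-Rate Theorem for Periodic Memoryless Control of Nonresonant Plants

Claude

*Autonomous unpublished manuscript*

*Abstract*— Stabilizing a linear plant takes information at a rate of at least $\sum_{|\lambda|>1}\log|\lambda|$, summed over its eigenvalues. Under partial observation, the classical schemes that attain this rate keep a state estimate in memory. We show that a periodic sequence of quantizers, each applied to the current noisy observation alone, comes arbitrarily close to it. The theorem covers every unstable, controllable and observable linear-Gaussian plant with invertible $A$ that meets two conditions: $CA^{-1}B\neq0$, and each unstable eigenvalue is simple and is not a root of unity times another eigenvalue. The output may be scalar and the coefficients may be integers. Neither condition can simply be dropped. Without the first, memoryless stabilization can be impossible. Without the second, it can require at least $7/6$ of the classical rate.

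## I. INTRODUCTION

An unstable plant produces uncertainty at a fixed rate, and a stabilizing controller must remove it just as fast. The data-rate theorem [2]–[4] says that communication at any higher rate suffices. Its achievability proofs, like those of the directed-information theory that followed [5], let the controller store information free of charge.

Fox and Tishby [1] studied controllers that store nothing, and charged them the mutual information between the current observation and the current control. They derived optimality conditions for linear controllers and deferred the low-information limit for unstable plants. That limit raises a basic question about their model: how little information can stabilize a plant when the controller has no memory?

With full observation the classical rate is attainable by static linear feedback, as shown for a single input in [6]; see also [7] for the scalar cost trade-off. With partial observation there are reasons to expect a higher rate. A single output mixes all the modes, and a single input disturbs all of them. A stabilizing constant gain may not exist, and deciding whether one does is NP-hard [8]. Periodic gains are more powerful [9], and Artstein and Weiss [10] characterized the single-input single-output plants that time-varying gains can drive to zero. These constructions do not control the information rate.

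This paper contributes three things. First, we prove that periodic memoryless controllers approach the classical rate under two explicit conditions: a nonzero transfer function at the origin, and no resonance involving an unstable eigenvalue. No assumption of algebraic independence is made.

Second, we develop the coding scheme behind this result. It removes the state piece by piece and pays for almost every piece only once. Parity checks written into the state let the controller infer the side effects of actions that it does not remember.

Third, we show that neither condition can be omitted. In particular, a resonant plant of order three can be stabilized without memory, but only at a strictly higher rate.

Several ingredients come from elsewhere. Signaling through the plant goes back to [11] and is used in [12]. Nearly invariant sets of monomials, and their embedding in the real line, come from interference alignment [13]–[15]. There, rational gains strictly reduce the degrees of freedom [16]; we avoid such a loss by choosing when to act. The parity checks form a product code [17], and our lower bounds refine the entropy balance of [4], [18].

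Section II defines the task and Section III the controllers. Section IV states the results and their consequences. The longer proofs are in the appendices.

## II. CONTROL TASK

*Definition 1:* A linear-Gaussian plant has state $x_t\in\mathbb R^n$, control $u_t$ and observation $y_t$, related by

$$x_{t+1}=Ax_t+Bu_t+\xi_t,\qquad y_t=Cx_t+\epsilon_t .$$

The noises $\xi_t\sim\mathcal N(0,\Sigma_\xi)$, $\epsilon_t\sim\mathcal N(0,\Sigma_\epsilon)$ and the initial state are mutually independent, with $\Sigma_\xi\succ0$, $\Sigma_\epsilon\succeq0$ and $\mathbb E|x_0|^2<\infty$.

Throughout, $(A,B)$ is controllable, $(C,A)$ is observable, and $A$ is invertible and has at least one unstable eigenvalue, meaning one with $|\lambda|>1$. Counting multiplicities, the classical rate is

$$\mathcal I_A=\sum_{|\lambda|>1}\log|\lambda| .$$

*Definition 2:* The plant is nonresonant if each unstable eigenvalue $\lambda$ is algebraically simple and $\lambda'/\lambda$ is not a root of unity for any other eigenvalue $\lambda'$.

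This places no restriction on the eigenvalues with $|\lambda|\le1$ or on their Jordan blocks.

A controller $\pi$ is stabilizing if

$$\mathcal J_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\tfrac12\,\mathbb E[x_t^\intercal Qx_t+u_t^\intercal Ru_t]<\infty .$$

Here $Q,R\succ0$, and their values do not affect the definition.

## III. BOUNDED MEMORYLESS CONTROLLERS

### A. Control model

*Definition 3:* A memoryless controller draws $u_t$ from a kernel $\pi_t(\cdot|y_t)$, using fresh randomness at each step. It is periodic if $\pi_t$ is periodic in $t$.

This is the class of [1, Definition 3]. We do not impose the further restriction to linear time-invariant laws made there.

### B. Information considerations

We write $\mathbb I$ for mutual information, $\mathbb H$ for discrete entropy and $h$ for differential entropy [19]. The information rate of a controller is

$$\mathcal I_\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb I[y_t;u_t].$$

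*Problem 1:* Find the infimum $\mathcal I^*$ of $\mathcal I_\pi$ over stabilizing memoryless controllers.

Under a stabilizing controller, every matrix $F$ of full row rank satisfies

$$h[Fx_T]/T\to0. \tag{1}$$

Indeed, the process noise bounds this entropy from below, and $\mathbb E|x_T|^2=O(T)$ bounds it from above by $O(\log T)$. The usual converse follows.

*Lemma 1:* $\mathcal I^*\ge\mathcal I_A$.

*Proof:* Let $Fx$ be the unstable modal coordinates. Then

$$h[Fx_{t+1}]\ge h[Fx_{t+1}|u_t,\xi_t]=h[Fx_t]-\mathbb I[Fx_t;u_t]+\mathcal I_A .$$

Use $\mathbb I[Fx_t;u_t]\le\mathbb I[y_t;u_t]$, average over $t$ and apply (1). $\square$

## IV. MAIN RESULT

### A. The stabilization threshold

Our controller waits for a long time and then acts in a burst of bounded length. We first study bursts without process noise. In the moving frame $\tilde x_t=A^{-t}x_t$, the state then changes only when the controller acts.

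*Lemma 2:* Suppose that $CA^{-1}B\ne0$ and that $\{i\ge1:CA^{i-1}B\neq0\}$ has greatest common divisor 1. Then every $x_0\ne0$ can be steered to $0$ in such a way that $Cx_t\ne0$ whenever $u_t\ne0$, and also at each of the last $n$ steps. Consequently, some finite sequence of gains satisfies

$$(A+BH_{s-1}C)\cdots(A+BH_0C)=0. \tag{2}$$

*Proof:* See Appendix I. For a single input and output, (2) is due to Artstein and Weiss [10]. $\square$

Nonresonance implies the divisor condition. A common divisor $g>1$ would make $C(zI-A)^{-1}B$, and hence the spectrum of $A$, invariant under rotation by $2\pi/g$.

*Definition 4:* A protocol of length $K$ is a sequence of measurable maps $g_0,\dots,g_{K-1}$ with finite ranges. Its size is $\sum_t\log|\operatorname{range}g_t|$. It is run as $x_{t+1}=Ax_t+Bg_t(y_t)$, where $y_t$ is any vector with $|y_t-Cx_t|\le1$.

The next lemma moves the state in any direction, at a price of a constant factor in information. We call its protocol a relay.

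*Lemma 3:* Under the assumptions of Lemma 2, there is an integer $\tau$, depending only on the plant, with the following property. Let $\Phi$ be a measurable map from observations to $\mathbb R^n$ with $M$ values, and let $x_0$ range over a bounded set. Then a protocol of length $\tau$ and size at most $\tau\log M$ achieves $\tilde x_\tau=x_0+\Phi(y_0)$ exactly.

*Proof:* See Appendix I. $\square$

We can afford relays only for a small fraction of the information. The central lemma shrinks a ball at essentially the logarithm of the volume ratio.

*Lemma 4:* Let the plant be nonresonant with $CA^{-1}B\ne0$. Let $E\subseteq\mathbb R^n$ be an $m$-dimensional invariant subspace of $A$ whose eigenvalues are all unstable. For every $\varepsilon>0$ there are constants $K$ and $\kappa$ such that, for every $L\ge1$, some protocol of length $K$ and size at most

$$(m+\varepsilon)\log L+\kappa$$

takes every $x_0\in E$ with $|x_0|\le L$ to a state $x_K\in E$ with $|x_K|\le\kappa$.

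*Proof:* See Appendix II. $\square$

The proof represents each mode by an array of digits, which the dynamics translate. The observation superposes these arrays. Nonresonance lets us choose times at which a boundary layer of one array lies over empty parts of all the others, so that it can be read and erased. Erasing it spills digits into the other modes. A few parity checks, imposed beforehand by a relay, make the spills cancel by the end of the round. They also express the spill so far in terms of the digits that remain, which is why no memory is needed.

*Theorem 1:* If the plant is nonresonant and $CA^{-1}B\ne0$, then

$$\mathcal I^*=\mathcal I_A .$$

More precisely, for every $\varepsilon>0$ there is a deterministic periodic memoryless controller, with countably many control values, such that $\sup_t\mathbb E[|x_t|^2+|u_t|^2]<\infty$ and

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb H[u_t]\le\mathcal I_A+\varepsilon .$$

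*Proof:* See Appendix III. $\square$

The fraction of steps at which the controller acts can be made arbitrarily small. The same rate is therefore approached over a noiseless binary channel, using a variable-length prefix code for each control separately.

### B. Phenomenology

Consider $A=\operatorname{diag}(2,4)$ and $B=C^\intercal=(1,1)^\intercal$. With a constant gain $H$, the closed loop has trace $6+2H$ and determinant $8+6H$. A determinant in $(-1,1)$ forces a trace above $3$, so no memoryless linear time-invariant controller is stabilizing, at any rate. Yet Theorem 1 gives $\mathcal I^*=3$ bits per step, the same as with full observation and unlimited memory.

A plant with a single unstable mode is always nonresonant. The hypotheses also hold for a broad class of sampled systems.

*Corollary 1:* Let $(A_c,B_c,C)$ be a controllable and observable continuous-time system. Suppose that it has eigenvalues with positive real part, all of them simple. For all but countably many sampling periods $\Delta$, its zero-order-hold discretization, with noise as in Definition 1, has

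$$\mathcal I^*=\Delta\sum_{\operatorname{Re}s>0}\operatorname{Re}s,$$

where $s$ ranges over the eigenvalues of $A_c$.

*Proof:* Exclude the countably many $\Delta$ for which $e^{(s-s')\Delta}$ is a root of unity for some distinct eigenvalues $s,s'$. The sampled plant is then nonresonant, and it is controllable and observable because the sampling is nonpathological. Finally, $CA^{-1}B=\int_0^\Delta Ce^{-A_ct}B_c\,dt$ is analytic in $\Delta$ and not identically zero. $\square$

The following theorem shows what can happen when a hypothesis fails.

*Theorem 2:*

1) If $CA^{-1}B=0$ and $|\det A|\ge1$, then no memoryless controller is stabilizing.

2) For every $\rho>1$, the plant

$$A=\rho\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\\rho\end{bmatrix},\qquad C=\begin{bmatrix}1&1&0\end{bmatrix}$$

is controllable and observable, has $CA^{-1}B=1$, and satisfies $\frac76\,\mathcal I_A\le\mathcal I^*<\infty$.

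*Proof:* See Appendix IV. $\square$

Part 1 is an entropic form of the determinant obstruction for linear gains in [10]. The plant in part 2 is a limit of plants covered by Theorem 1. Thus $\mathcal I^*$, unlike $\mathcal I_A$, is discontinuous in the plant, even where it is finite.

## V. DISCUSSION

For nonresonant plants with $CA^{-1}B\neq0$, removing all memory of past observations does not raise the information threshold for stabilization. The result concerns the threshold only. The periods and amplitudes in our construction are very large, and we give no useful bound on $\mathcal J_\pi$ as $\varepsilon\to0$.

Our controllers know the time modulo their period. We have not shown that time-invariant controllers attain the same rate. We also leave open the exact threshold for resonant plants, and for plants with $CA^{-1}B=0$ and $|\det A|<1$.

# Supplementary Material

## APPENDIX I: PROOFS OF LEMMAS 2 AND 3

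*Proof of Lemma 2:* Let $S$ be the smallest set of times that contains every $t\ge0$ with $CA^tx_0\ne0$ and is closed under adding any $i\ge1$ with $CA^{i-1}B\ne0$. It is nonempty by observability. By the divisor condition, it contains all times from some $t_0$ on.

Put $K=t_0+2n$, and consider the affine space of input sequences supported on $S\cap[0,K)$ that give $x_K=0$. By controllability, inputs prescribed outside any block of $n$ consecutive times in $[t_0,K)$ can be completed to a member of this space.

We claim that for $t\in S\cap[0,K)$, the affine function $Cx_t$ is not identically zero on the space. If $t<t_0+n$, the earlier inputs on $S$ are free, and the claim follows from the definition of $S$. If $t\ge t_0+n$, the inputs from time $t$ on are free, and

$$Cx_t=-\sum_{s=t}^{K-1}CA^{t-s-1}Bu_s$$

depends on $u_t$ through $CA^{-1}B\neq0$. Finitely many proper affine subspaces cannot cover the space, so some member makes all these outputs nonzero.

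This trajectory is produced by the gains $H_t=u_t(Cx_t)^\intercal/|Cx_t|^2$, with $H_t=0$ when $Cx_t=0$. Apply the construction to a nonzero vector in the range of the closed-loop product built so far. This lowers the rank of the product, and at most $n$ repetitions give (2). $\square$

*Proof of Lemma 3:* Start from the zero state, apply an input $u^\circ_0$ with $Bu^\circ_0\neq0$, and return to zero by Lemma 2. Let $\tau$ be the total length, and let $u_t^\circ,y_t^\circ$ be the inputs and outputs.

Number the values of $\Phi$ as $\Phi_1,\dots,\Phi_M$. For each $a$, choose inputs $v_t(a)$, supported on the last $n$ steps, that add $\Phi_a$ to $\tilde x$. When $\Phi(y_0)=\Phi_a$, we want to apply

$$u_t=Ga\,u_t^\circ+v_t(a),$$

where $G$ is a large constant. The net effect on $\tilde x$ is exactly $\Phi_a$.

At a time $t\ge1$ with $y_t^\circ=0$, this input is zero. At any other $t\ge1$, the observation is $Ga\,y_t^\circ$ plus a term bounded independently of $G$, so for large $G$ it determines $a$. Each input is thus a function of the current observation with at most $M$ values. $\square$

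## APPENDIX II: PROOF OF LEMMA 4

Fix $0<\varepsilon<1$. It suffices to obtain size $(m+\kappa_0\varepsilon)\log L+O(1)$, with $\kappa_0$ depending only on the plant. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $L$.

### A. Probes

Choose real unit vectors $\bar u,\bar y$ such that $b=A^{-1}B\bar u$ and $c=\bar y^\intercal C$ satisfy $cb\ne0$, and also $c\Pi b\ne0$ for the spectral projector $\Pi$ of each unstable eigenvalue. This is possible because the matrices $CA^{-1}B$ and $C\Pi A^{-1}B$ are nonzero.

A probe at time $t$ reads $\bar y^\intercal y_t$, which is within $1$ of $cA^t\tilde x$. It applies $u_t=U\bar u$, which adds $A^{-t}bU$ to $\tilde x$. If $n=1$, one probe proves the lemma: round the reading to one of $O(L)$ integers and multiply by $-1/(cb)$. Assume from now on that $n\ge2$.

The eigenvalues generate a subgroup of $\mathbb C^\times$. Let $o$ be the order of its torsion part. The $o$-th powers of its elements form a free abelian group, with a basis $\mu_1,\dots,\mu_d$. Write the distinct eigenvalues of $A^o$ in multi-index notation as $\mu^{e_1},\dots,\mu^{e_r}$, with $e_k\in\mathbb Z^d$, and let $\Pi_k$ be their spectral projectors. For all integers $t$,

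$$A^{ot}=\sum_{k=1}^r\mu^{te_k}P_k(t),\qquad P_k(t)P_k(-t)=\Pi_k, \tag{3}$$

where $P_k=\Pi_kP_k\Pi_k$ is a matrix polynomial of degree less than $n$.

Call $i$ a target if it corresponds to an eigenvalue of $A$ on $E$. By nonresonance there are $m$ targets, each with $\operatorname{rank}\Pi_i=1$ and $P_i=\Pi_i$. In particular, $r\ge2$.

### B. A formal plant

We first treat the probe times as indeterminates. Fix $N\ge n^2/\varepsilon$ and a large integer $J$.

A round is a triple $(i,q,\chi)$ consisting of a target $i$, a level $q\in\{0,\dots,J-1\}$ and a color $\chi\in\{0,\dots,r^2N^{4r}\}$. Order the rounds so that $q+|e_i|^2$ is nonincreasing. The ordered label set $\mathcal V$ consists of the pairs $(l,j)\in[r]\times[N]$, followed by the rounds.

Attach an indeterminate $T_v$ to each label, and let $\mathbb F=\mathbb C(T_v:v\in\mathcal V)$. A formal time $t$ is a set of labels, identified with $\sum_{v\in t}T_v$ when used as an argument of $P_k$. Of two formal times, the later one contains the largest label in which they differ.

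Let $\Gamma=\mathbb Z\times(\mathbb Z^d)^{\mathcal V}$, with elements $\alpha=(\alpha_0,(\alpha_v))$. Write $t\otimes e$ for the element with $\alpha_v=e$ for $v\in t$ and all other entries zero. A formal state is a finite sum $X=\sum_{\alpha\in\Gamma}X(\alpha)z^\alpha$ with $X(\alpha)\in\mathbb F^n$. Following (3), a formal probe reads $Y$ and applies $U$ according to

$$Y=\sum_kz^{t\otimes e_k}cP_k(t)X,\qquad X\leftarrow X+\sum_kz^{-t\otimes e_k}P_k(-t)b\,U. \tag{4}$$

We say that cell $(k,\alpha)$ holds $\Pi_kX(\alpha)$. A cell of target $i$ holds a scalar multiple of $\Pi_ib$, and we call that scalar its value. At time $t$, the cell $(i,\alpha)$ is aligned with the cells

$$\big(k,\ \alpha+t\otimes(e_i-e_k)\big),\qquad k\ne i. \tag{5}$$

The coefficient of $Y$ at $\alpha+t\otimes e_i$ involves exactly these $r$ cells. The coefficient of $U$ at that exponent acts on exactly the same cells.

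Writing $i(v)$ for the target of round $v$, define

$$\operatorname{level}(\alpha)=\alpha_0+2\sum_{\text{rounds }v}\langle\alpha_v,e_{i(v)}\rangle,$$

$$\Lambda=\{\alpha:\ 0\le\operatorname{level}(\alpha)<J,\ \ |\alpha_v|_\infty\le D\text{ for all }v\},$$

where $D$ is another large integer. We will erase any formal state whose nonempty cells are target cells with exponents in $\Lambda$.

### C. Tiles and parity checks

Fix a target $i$. For $j=(j_l)_{l\ne i}\in[N]^{r-1}$, put

$$t_j=\{(l,j_l):l\ne i\},\qquad a_j=\sum_{l\ne i}(l,j_l)\otimes(e_l-e_i).$$

The vectors $(l,s)\otimes(e_l-e_i)$, for $l\ne i$ and $s\in[N]$, are linearly independent. Map the group they generate to $(\mathbb Z/N)^{r-1}$ by sending each to $s$ times the $l$-th unit vector. This homomorphism is bijective on $\{a_j\}$, so the translates of $\{a_j\}$ by its kernel partition that group. Repeating this in each coset partitions $\Gamma$ into tiles $\beta+\{a_j\}$. The level is constant on each tile.

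Say that two distinct tiles conflict if their bases $\beta$ differ by a difference of two vectors of the form $a_{j'}+t_j\otimes(e_i-e_k)$. Each tile has at most $r^2N^{4r}$ conflicts. We can therefore color the tiles greedily so that conflicting tiles have different colors.

An array $(w_j)$ over $\mathbb F$ is a codeword if, along every line on which only one index $j_k$ varies,

$$\sum_{j_k=1}^N T_{(k,j_k)}^{\,\nu}\,w_j=0,\qquad 0\le\nu<n. \tag{6}$$

In one dimension, the first $N-n$ entries determine a unique codeword, by the Vandermonde determinant. Our code is a tensor product of such codes, so any array on $[N-n]^{r-1}$ extends uniquely to a codeword. Call the remaining positions parity cells. They form a fraction at most $n^2/N\le\varepsilon$ of a tile.

### D. One round

Round $v=(i,q,\chi)$ treats the tiles of target $i$ that have level $q$, have color $\chi$ and meet $\Lambda$. We show by induction over the rounds that it empties these tiles and leaves every other cell as it found it.

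*The aligned cells start empty.* The round uses the times $\{v\}$ and $\{v\}\cup t_j$. At any of them, a cell (5) aligned with a target cell of level $q$ has level $q'=q+2\langle e_i-e_k,e_i\rangle$. Hence

$$q'+|e_k|^2=q+|e_i|^2+|e_i-e_k|^2>q+|e_i|^2 .$$

Such a cell was either empty initially or emptied in an earlier round.

*Parity correction.* Since $c\Pi_ib\ne0$, the reading at time $\{v\}$ reveals all values in the treated tiles. Change their parity cells so that each tile holds a codeword $(w_j)$. This step will be implemented by a relay.

*Erasure.* At time $t=\{v\}\cup t_j$, for each treated tile, give $U$ the coefficient $-w_j$ at $\beta+a_j+t\otimes e_i$. This empties cell $(i,\beta+a_j)$. For each $k\ne i$, it also adds $-P_k(-t)bw_j$ to the spill cell

$$\Big(k,\ \beta+v\otimes(e_i-e_k)+\sum_{l\ne i}(l,j_l)\otimes(e_l-e_k)\Big). \tag{7}$$

This cell does not depend on $j_k$, and it determines all the other indices. It thus collects the contributions of one line in direction $k$. By the coloring, it receives nothing from other tiles in the round. Along the line, $P_k(-t)$ is a fixed polynomial of degree less than $n$ in $T_{(k,j_k)}$. By (6), the contributions sum to zero at the end of the round.

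*The current reading determines $w_j$.* First take $j'\neq j$. At time $\{v\}\cup t_j$, the cells aligned with $(i,\beta+a_{j'})$ have exponents

$$\beta+v\otimes(e_i-e_k)+\sum_{l\ne i}\big[(l,j'_l)\otimes(e_l-e_i)+(l,j_l)\otimes(e_i-e_k)\big].$$

For an $l$ with $j'_l\ne j_l$, this sum is nonzero at two labels $(l,\cdot)$, whereas the sum in (7) is nonzero at one at most. So these are not spill cells of this tile. By the coloring, they are not spill cells of any other treated tile. They are therefore empty, and $Y$ reveals $w_{j'}$ for every $j'$ scheduled later than $j$.

The cells aligned with $(i,\beta+a_j)$ are the spill cells (7). By (6), each holds the sum of $P_k(-t')bw_{j'}$ over the indices $j'$ on its line that have not yet been erased, where $t'=\{v\}\cup t_{j'}$. These indices include $j$. The corresponding coefficient of $Y$ is therefore

$$\sum_{k=1}^rcP_k(t)P_k(-t)b\,w_j=cb\,w_j,$$

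plus a known combination of later values. Since $cb\ne0$, the reading determines $w_j$.

This completes the induction. After the last round $X=0$, and every action has been a function of the current reading.

### E. Finite alphabets and actual times

All exponents that occur lie in a set $\Lambda^+$, obtained from $\Lambda$ by widening the level range and the bound $D$ by a constant that depends only on the $e_k$. Choose $J$, and then $D$, so large that

$$|\Lambda^+|\le(1+\varepsilon)|\Lambda| .$$

The functionals $cA^{(s-1)\tau}$, $s=1,\dots,m$, form a basis of $E^*$. This follows from the Vandermonde determinant, since the $\tau$-th powers of the target eigenvalues are distinct. Let $f_1,\dots,f_m\in E$ be the dual basis. We use initial formal states

$$X=\sum_{s=1}^mf_sZ_s,\qquad Z_s\in\mathcal S, \tag{8}$$

where $\mathcal S$ is the set of scalar Laurent polynomials supported in $\Lambda$ with coefficients in a finite symmetric set $\mathcal A\subset\mathbb F$ containing $0$.

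The procedure is finite and $\mathbb F$-linear. Hence there is a finite list $\phi_1=1,\phi_2,\ldots\in\mathbb F$, independent of $\mathcal A$, such that all coefficients of readings, inputs and parity corrections lie in the sumset $\mathcal B=\sum_s\phi_s\mathcal A$. We can choose $\mathcal A$, with $|\mathcal A|>1$, so that

$$|\mathcal B-\mathcal B|\le|\mathcal A|^{1+\varepsilon}. \tag{9}$$

To see this, let $W_g$ be the additive group generated by products of $g$ members of the list. It is free abelian, and its rank grows at most polynomially in $g$. So some $g$ satisfies $\operatorname{rank}W_{g+1}\le(1+\varepsilon/2)\operatorname{rank}W_g$. Let $\mathcal A$ consist of the elements whose coordinates in a basis of $W_g$ have modulus at most $M$. Then $\mathcal B-\mathcal B$ has coordinates $O(M)$ in a basis of $W_{g+1}$, and (9) holds for large $M$.

Let $\mathcal Y\supseteq\mathcal S$ be the set of Laurent polynomials supported in $\Lambda^+$ with coefficients in $\mathcal B$. With $\Theta=\log|\mathcal S|=|\Lambda|\log|\mathcal A|$, we have

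$$\log|\mathcal Y-\mathcal Y|\le|\Lambda^+|\log|\mathcal B-\mathcal B|\le(1+\varepsilon)^2\Theta. \tag{10}$$

We now substitute positive integers for the $T_v$ and evaluate

$$z^\alpha\mapsto\zeta^{\alpha_0}\prod_v\mu^{T_v\alpha_v},\qquad\zeta\in\mathbb C^\times .$$

We need the finitely many denominators that occur to remain nonzero, and the evaluation to be injective on $\mathcal Y$. After clearing denominators and taking a product, this asks that one nonzero element of $\mathbb C[T][\Gamma]$ have a nonzero value.

Choose $\zeta$ so that this element remains nonzero, and then choose the $T_v$ in label order. At each step, some coefficient with respect to the remaining variables is a nonzero expression $\sum_ep_e(T_v)\mu^{T_ve}$, with polynomials $p_e$ and distinct nonzero bases $\mu^e$. Such an expression is nonzero at infinitely many positive integers. We may therefore also require each $T_v$ to exceed the sum of its predecessors by at least $m\tau$.

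Assign to the formal time $t$ the actual time $o\sum_{v\in t}T_v$. These times are in the required order, are at least $\tau$ apart, and are no earlier than $m\tau$. By (3), evaluation turns (4) into a probe of the complexified plant. From now on we identify formal objects with their values. Nothing chosen so far depends on $L$.

### F. Real signals

Let $P=\lfloor\log L/\Theta\rfloor+1$. We run $P$ copies of the procedure in superposition.

Fix a constant $\Delta\ge1$, to be specified below. Draw $\omega_1,\dots,\omega_P$ independently and uniformly from the complex disc of radius $\Omega$. For any nonzero $(\delta_p)\in(\mathcal Y-\mathcal Y)^P$, the event $|\operatorname{Re}\sum_p\omega_p\delta_p|\le2\Delta$ has probability $O(1/\Omega)$. Take $\Omega$ to be a large constant times $e^{(1+\varepsilon)^2P\Theta}$. By (10) and a union bound, we can fix the $\omega_p$ so that the numbers

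$$\operatorname{Re}\sum_p\omega_pY_p,\qquad (Y_p)\in\mathcal Y^P, \tag{11}$$

are more than $2\Delta$ apart.

It remains to bring the real state into this form. Let $\mathcal D$ consist of the numbers (11) with all $Y_p\in\mathcal S$. It has $e^{P\Theta}\ge L$ points, each of modulus $O(P\Omega)$. Translate $\mathcal D$ by a uniform element of a sufficiently large interval of length $O(P\Omega)$. A given integer of modulus $O(L)$ lies within $1/2$ of the result with probability at least a constant times $e^{P\Theta}/(P\Omega)$. Independent translates and a union bound give a set $\mathcal E$ such that every real number of modulus $O(L)$ is within $1$ of $\mathcal E+\mathcal D$, with

$$\log|\mathcal E|\le\log\Omega-P\Theta+O(\log(P+1))\le4\varepsilon P\Theta+O(1). \tag{12}$$

At time $(s-1)\tau$, for $s=1,\dots,m$, select $\eta\in\mathcal E$ with $\bar y^\intercal y-\eta$ within $1$ of $\mathcal D$, and add $-\eta f_s$ to $\tilde x$ by a relay. This changes only the $s$-th coordinate in the basis $(f_s)$. After the $m$ relays,

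$$\tilde x=\operatorname{Re}\sum_{p=1}^P\omega_pX_p+x^{\rm res},\qquad x^{\rm res}\in E,\quad|x^{\rm res}|\le2\sum_s|f_s|,$$

with each $X_p$ of the form (8).

Choose $\Delta$ to bound $1+|cA^tx^{\rm res}|$ at all the actual times, which can be done independently of $L$ and of the $\omega_p$. Each observation at those times then determines all $P$ formal readings, by (11). A probe applies $\operatorname{Re}\sum_p\omega_pU_p$. A parity correction is applied by a relay, using the same real combination of the $P$ formal corrections. Since $A$, $b$ and $c$ are real, every copy follows the formal procedure. At the end $\tilde x=x^{\rm res}$, so $x_K\in E$ and $|x_K|=O(1)$.

Finally, we count. The treated tiles contain at most $m|\Lambda^+|$ cells, and each cell contributes one coefficient in $\mathcal B$ to one probe of each copy. By (10), the probes have total size at most $m(1+\varepsilon)^2P\Theta$. The parity relays have size at most $\tau\varepsilon$ times this bound. The initial relays have size at most $m\tau\log|\mathcal E|$. Using (12) and $P\Theta\le\log L+\Theta$ gives the required bound. $\square$

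## APPENDIX III: PROOF OF THEOREM 1

By Lemma 1 and $\mathbb I[y_t;u_t]\le\mathbb H[u_t]$, it suffices to construct the controller.

Let $\rho_1>\dots>\rho_g>1$ be the distinct unstable moduli, and put $\rho_{g+1}=1$. Let $E_j$ be the real spectral subspace for $|\lambda|\ge\rho_j$, let $m_j$ be its dimension, and let $F_j$ be its spectral complement. Fix $\varepsilon$, a large integer $T$ and a scale $\sigma\ge1$. Constants in $O(\cdot)$ are independent of $T$ and $\sigma$. Each period has three phases.

*Reset.* Apply $u_t=\sigma H_t\lfloor y_t/\sigma\rceil$, with the gains of (2) and coordinatewise rounding. By (2), the resulting state is a fixed linear function of the noises and rounding errors of this phase, whatever the earlier state was.

*Wait.* Apply $u_t=0$ for $T$ steps.

*Contract.* Run the protocols of Lemma 4 for $E_1,\dots,E_g$ in turn, scaled as described next.

Call a period good if all noise vectors in it and in the following reset have norm at most $\sigma$. In a good period the reset ends with $|x|=O(\sigma)$. Put $R_j=\sigma T^n\rho_j^T$. After the wait, $|x|=O(R_1)$, and the component of $x$ in each $F_j$ is $O(R_{j+1})$.

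Suppose that stage $j$ starts with $|x|=O(R_j)$ and with these bounds on the components in $F_j,\dots,F_g$. Split its trajectory into two parts. The first starts from the $E_j$ component and receives the controls. The second starts from the $F_j$ component and receives the process noise. The stage has bounded length, so the second part and the observation noise together perturb the observation by $O(R_{j+1})$.

Take this bound as the unit of length and apply Lemma 4 with $L=O((\rho_j/\rho_{j+1})^T)$. The first part ends in $E_j$ with norm $O(R_{j+1})$. The net effect of the controls also lies in $E_j$, so the bounds on the components in $F_{j+1},\dots,F_g$ persist. By induction, a good period ends with $|x|=O(\sigma T^n)$.

In every period, good or not, the entropies of the contraction controls sum to at most the total protocol size,

$$\sum_{j=1}^g(m_j+\varepsilon)T\log\frac{\rho_j}{\rho_{j+1}}+O(1)=(\mathcal I_A+\varepsilon\log\rho_1)\,T+O(1). \tag{13}$$

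These controls have finite ranges, proportional to $\sigma$. Let $Z$ be the largest noise norm in the period and the following reset. From the end of one reset to the end of the next, all states, observations and controls are bounded by $\kappa_T(\sigma+Z)$, with $\kappa_T$ independent of $\sigma$. This proves the uniform second-moment bound.

In the following reset, the integer vectors $\lfloor y_t/\sigma\rceil$ have norm $O(T^n)$ if the period is good. The complementary event contributes at most a $T$-dependent constant times

$$\mathbb E\big[(1+Z/\sigma)^2\,\mathbf 1_{Z>\sigma}\big]$$

to their second moments, and this tends to $0$ as $\sigma\to\infty$. For $\sigma$ large enough, depending on $T$, these second moments are thus $O(T^{2n})$. The maximum-entropy bound for integer variables [19] shows that the reset costs $O(\log T)$. The very first reset has finite entropy and does not affect the average.

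The period has length $T+O(1)$. By (13), the average entropy is at most $\mathcal I_A+\varepsilon\log\rho_1+O(T^{-1}\log T)$. Take $\varepsilon$ small and then $T$ large. $\square$

## APPENDIX IV: PROOF OF THEOREM 2

Consider a stabilizing memoryless controller, and write $z_t=x_t+A^{-1}Bu_t$, so that $x_{t+1}=Az_t+\xi_t$. The control $u_t$ is independent of $x_t$ given $Cx_t$.

*Part 1.* Choose coordinates $x=(x',x'')$ in which $x'$ is equivalent to $Cx$. Since $CA^{-1}B=0$, we have $z_t'=x_t'$. For $t\ge1$,

$$h[z_t]\ge h[x_t']+h[z''_t|x_t',u_t]=h[x'_t]+h[x''_t|x'_t]=h[x_t].$$

The entropy power inequality [19] and $|\det A|\ge1$ give

$$e^{2h[x_{t+1}]/n}\ge e^{2h[Az_t]/n}+e^{2h[\xi_t]/n}\ge e^{2h[x_t]/n}+e^{2h[\xi_t]/n}.$$

Hence $\mathbb E|x_t|^2$ grows at least linearly, a contradiction.

*Part 2.* Controllability, observability and $CA^{-1}B=1$ follow by direct computation. Both $CAB$ and $CA^2B$ are nonzero, so Lemma 2 applies. Repeating the reset of Appendix III then gives $\mathcal I^*<\infty$.

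For the lower bound, assume $\mathcal I_\pi<\infty$, so that all entropies below are finite. Superscripts denote coordinates, and $z_t=x_t+(u_t,0,0)^\intercal$. For a matrix $F$ of full row rank, define

$$\delta_t(F)=h[Fx_t]-h[Fz_t]=\mathbb I[u_t;Fx_t]-\mathbb I[u_t;Fz_t].$$

Put $a_t=\mathbb I[u_t;z_t]$ and $\nu_t=\mathbb I[\xi_t;x_{t+1}]$. If $F'x$ is a function of $Fx$, data processing gives

$$\delta_t(F)\ge\mathbb I[u_t;F'x_t]-a_t\ge\delta_t(F')-a_t. \tag{14}$$

It also gives

$$0\le h[Fx_{t+1}]-h[FAz_t]=\mathbb I[F\xi_t;Fx_{t+1}]\le\nu_t, \tag{15}$$

with equality on the right for $F=I$.

Drop the index $t$ to denote averages over $1\le t\le T$. The relations below hold up to $o(1)$. Let $\ell=\log\rho$ and

$$F_1x=(x^1+x^2,\ x^3),\quad F_2x=(x^2+x^3,\ x^1),\quad F_3x=(x^3+x^1,\ x^2).$$

The matrix $A/\rho$ permutes these three maps, permutes the coordinates, and fixes their sum. Sum (15) over each of these families and telescope using (1). Since $\delta(x^2)=\delta(x^3)=0$, we obtain

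$$\delta(I)=3\ell+\nu,\qquad\delta(x^1)\ge3\ell,\qquad\delta(x^1+x^2+x^3)\ge\ell,$$

$$\delta(F_1)+\delta(F_2)+\delta(F_3)\le6\ell+3\nu. \tag{16}$$

Now $F_1x$ determines $Cx$, and $\mathbb I[u_t;Cx_t]=\mathbb I[u_t;x_t]=\delta_t(I)+a_t$. Also, $F_2x$ determines $x^1$, and $F_3x$ determines $x^1+x^2+x^3$. By (14),

$$\delta(F_1)\ge3\ell+\nu,\qquad\delta(F_2)\ge3\ell-a,\qquad\delta(F_3)\ge\ell-a .$$

Comparing with (16) yields $a+\nu\ge\ell/2$. The average of $\mathbb I[u_t;x_t]$ is $3\ell+\nu+a$, and $\mathbb I[u_t;y_t]\ge\mathbb I[u_t;x_t]$. Hence $\mathcal I_\pi\ge\frac72\ell=\frac76\,\mathcal I_A$. $\square$
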